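# Two-Sample Testing between Structured Random Graphs: The Price of Misalignment Is a Power of the Graph Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations of unaligned graphs may both have latent structure. Against an Erdős–Rényi null, Dan (2026) showed that two planted differences need $t^{-3}$ and $t^{-4}$ graphs, where $t$ is the per-graph signal-to-noise ratio, and left lower bounds for structured nulls open. These rates do not grow with the number $n$ of vertices. We show that this fails for structured nulls, and we determine the correct rate.

For any two graphons $p+\delta A$ and $p+\delta B$ with $|A|,|B|\le1$ and fixed $t<1/4$, the number of graphs needed is of order $\max\{1,n^\kappa\}$. Here $\kappa$ is the least value of edges minus vertices among connected graphs whose densities in $A$ and $B$ differ. For degree-preserving kernels we cover all $t<1$, find the joint dependence on $n$ and $t$, and obtain the exact constant when $\kappa\ge1$. Two planted partitions that differ in their block sizes can already need order $n$ graphs, and two $k$-block models can need $n^{k^2/4-O(k)}$. With aligned vertices, a bounded number suffices in all these cases.

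## 1 Introduction

Networks from different sources rarely share a vertex set, so a test that compares two samples of them cannot average their adjacency matrices. Dan (2026) quantified the resulting loss. Telling a planted partition from an Erdős–Rényi graph takes order $t^{-3}$ unaligned graphs and order $t^{-1}$ aligned ones. For non-constant nulls that paper proves upper bounds, and it suggests that the sample size is governed by the order at which a difference first changes a motif density.

Its lower bounds use the independence of edges under the null. When a generative model is compared with data, however, both samples have communities, and both laws are mixtures over latent positions. This raises two questions: *how large can the price of misalignment be*, and *which feature of the two models determines it*?

We answer both for weak signals. The deciding feature is the number of independent cycles that a motif needs in order to separate the models. Each cycle after the first costs a factor of $n$.

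- **Sample complexity (Theorem 1).** We give matching upper and lower bounds for every pair of bounded kernels. No block structure, rank condition or smoothness is assumed. One signed motif count is always optimal up to a constant.
- **Exact constant (Theorem 2).** For degree-preserving kernels with equal cycle densities, we find the sample size up to a factor $1+o(1)$.
- **Costly differences (Proposition 1).** Explicit pairs need order $n/t^5$, $n^{k-1}/t^{3k}$ and $n^{k^2/4-O(k)}$ graphs. Every degree-preserving pair whose cost grows with $n$ is visible at first order in the sense of Dan (2026).

Subgraph expansions of the likelihood ratio go back to Aizenman et al. (1987). The second moment for planted partitions is due to Mossel et al. (2015) and Banerjee (2018), and our lower-tail bound adapts an argument of Talagrand (2003). What is new is the exact polynomial rate at which two structured models merge, and the sample complexities that follow.

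## 2 Setup

**Kernels and graph samples.** A *kernel* is a symmetric measurable function $A:[0,1]^2\to[-1,1]$. It is *degree-preserving* if $\int A(x,y)\,dy=0$ for almost every $x$. Fix $p\in(0,1)$, and for $\delta>0$ put
$$q=p(1-p),\qquad \eta=\delta^2/q,\qquad t=n\eta .$$
Under $P_A$, the vertices of a graph $G$ on $[n]$ receive independent uniform positions $U_i\in[0,1]$. Given these, the edge indicators $G_{ij}$ are independent with means $p+\delta A(U_i,U_j)$. This is well defined for bounded $t$ and large $n$.

The kernel $A=0$ gives $\mathbb G(n,p)$. The kernel $s\otimes s$, with $s=\pm1$ on the two halves of $[0,1]$, gives the planted partition, whose one-graph threshold is $t=1$.

**Unaligned two-sample testing.** The data are independent graphs $G_1,\dots,G_m\sim P$ and $G'_1,\dots,G'_m\sim Q$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $m^*$ be the least $m$ for which some test has level $\alpha$ whenever $P=Q$ and has power at least $1-\beta$ at $(P_A,P_B)$. Implied constants may depend on $A,B,p,\alpha,\beta$.

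**Excess.** A *motif* is a connected simple graph with at least one edge. The density of a graph $F$ is $t(F,A)=\mathbb E\prod_{ij\in E(F)}A(U_i,U_j)$, and its *excess* is $\operatorname{ex}(F)=e(F)-v(F)$. Trees have excess $-1$ and cycles have excess $0$.

Write $\Delta_F=t(F,A)-t(F,B)$, and call a motif *distinguishing* if $\Delta_F\ne0$. If there is none, then $P_A=P_B$ for all $n$. We exclude this case and define
$$\kappa=\min\{\operatorname{ex}(F): F\text{ is a distinguishing motif}\}.$$

**Signed counts.** Put $\xi_e=(G_e-p)/\sqrt q$ and $\xi_S=\prod_{e\in S}\xi_e$. A graph $F$ without isolated vertices has $N_F=(n)_{v(F)}/\operatorname{aut}(F)$ copies $S$ in $K_n$. Its normalized signed count is $Z_F=N_F^{-1/2}\sum_S\xi_S$.

## 3 Sample complexity under a structured null

**Theorem 1 (Sample complexity).**

(i) *Arbitrary kernels.* For fixed $t\in(0,1/4)$, as $n\to\infty$,
$$m^*\asymp\max\{1,n^\kappa\}.$$

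(ii) *Degree-preserving kernels.* Let $A$ and $B$ be degree-preserving, and fix $t_0<1$. Uniformly in $n\ge n_0$ and $0<t\le t_0$,
$$m^*\asymp\min_{F\text{ distinguishing}}\;n^{\operatorname{ex}(F)}\,t^{-e(F)} .$$

In both parts the upper bound is attained by a test that uses a single count $Z_F$. The lower bound holds even if the level is required only at $P=Q=P_B$.

Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law.

**Theorem 2 (Exact constant).** Let $A$ and $B$ be degree-preserving with $\kappa\ge1$, and fix $t\in(0,1)$. Then
$$I(t)=\sum_{\text{motifs }F:\ \operatorname{ex}(F)=\kappa}\frac{t^{e(F)}\Delta_F^2}{\operatorname{aut}(F)}$$
is finite and positive, and
$$m^*=(1+o(1))\,\frac{2(z_\alpha+z_\beta)^2}{I(t)}\;n^\kappa .$$

The case $B=0$ extends the two rates of Dan (2026) to all bounded degree-preserving differences. It also gives, for $t<1$, the second-moment formula listed there as unproved.

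**Corollary 1 (Erdős–Rényi null).** Let $B=0$ and let $A\neq0$ be degree-preserving. For $t\le t_0<1$, we have $m^*\asymp t^{-3}$ if $\operatorname{tr}A^3\ne0$, and $m^*\asymp t^{-4}$ otherwise. For fixed $t<1$,
$$\log\bigl(1+\chi^2(P_A\|\mathbb G(n,p))\bigr)\to\sum_{j\ge3}\frac{t^j(\operatorname{tr}A^j)^2}{2j}.$$

**Proof idea.** Expand the densities $L_A$ and $L_B$ relative to $\mathbb G(n,p)$ in signed counts. For degree-preserving kernels, graphs with a leaf drop out, and graphs of excess below $\kappa$ cancel in $L_A-L_B$. To control the infinitely many remaining graphs, we apply a second-moment bound on small random vertex sets, where the signal can be scaled up. This gains a factor $1/n$ per unit of excess.

A bound on $\|L_A-L_B\|_2$ alone would give only half of the exponent. We therefore show that $L_B$ has bounded negative moments, which lets us divide by it. For arbitrary kernels, we first reveal the rooted tree densities of every vertex. This removes the leaves without lowering $\kappa$.

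## 4 Differences of large excess

**Proposition 1 (Three examples).** Let $t\le t_0<1$.

(i) *Two blocks.* Let $\pi\in(0,1/2)$ and $\omega=\pi/(1-\pi)$. Let $f=1$ on $[0,\pi)$ and $f=-\omega$ elsewhere, and take $A=f\otimes f$ and $B=\omega\,s\otimes s$. Then $m^*\asymp n/t^5$. For fixed $t$, with $\tau=\omega^2t$ and $\gamma^2=(1-2\pi)^2/(\pi(1-\pi))$,
$$m^*\sim\frac{48(z_\alpha+z_\beta)^2(1-\tau)^3}{\gamma^4\,\tau^5(6-\tau)}\;n .$$

(ii) *Every exponent.* Let $B(x,y)=(2x-1)(2y-1)$. Let $A=f\otimes f$, where the law of $f(U)$ is the $k$-point Gauss quadrature rule for the uniform law on $[-1,1]$. Then
$$m^*\asymp n^{k-1}t^{-3k}.$$

(iii) *Quadratic exponent.* Let $k_1,k_2\ge2$ be coprime. Split $[0,1]$ into $k=k_1+k_2$ equal blocks. Give them the angles $2\pi j/k_1$ for $j\in[k_1]$ and $\varphi+2\pi j/k_2$ for $j\in[k_2]$, and let $A_\varphi(x,y)$ be the cosine of the angle between $x$ and $y$. For $A=A_0$ and $B=A_{\pi/(k_1k_2)}$,
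$$m^*\asymp n^{k_1k_2-k}\,t^{-k_1k_2}.$$
For odd $k\ge5$ the exponent of $n$ can be $(k^2-1)/4-k$.

In (i), $P_B$ is the planted partition of Dan (2026) with signal-to-noise ratio $\tau$. Either model can be told from $\mathbb G(n,p)$ with order $\tau^{-3}$ graphs, but telling them from each other takes order $n$.

**The price of misalignment.** Suppose that all $2m$ graphs share their latent positions. Dan (2026, Proposition 4) gives a test, valid under every graphon null, that needs $O(1/(t\|A-B\|_2^2))$ graphs for fixed $t$ and large $n$. For $\kappa\ge1$ the ratio of unaligned to aligned sample sizes is therefore of order $n^\kappa$. No function of $t$ bounds it for two-block models, and no fixed power of $n$ bounds it for all block models.

**Order of visibility.** Let $A,B$ be degree-preserving with $\kappa\ge1$, and put $W=p+\delta B$ and $H=\delta(A-B)$. The function
$$c\mapsto t(C_4,W+cH)=p^4+\delta^4\operatorname{tr}(B+c(A-B))^4$$
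is a convex polynomial of degree four with equal values at $0$ and $1$. Its derivative at $0$ is thus negative, so $H$ is visible at first order. This is consistent with Corollary 2 of Dan (2026), which concerns small $c$. It shows that the restriction to small $c$ cannot be removed.

The restriction to weak signals in Theorem 1 cannot be removed either. Let $\delta_\square$ denote the cut distance.

**Proposition 2 (Strong signal).** For fixed $t\ge18/(q\,\delta_\square(A,B)^2)$ and large $n$, we have $m^*\le\lceil\log_4(1/\alpha)\rceil$.

Raising $t$ by a constant factor can thus lower the sample size from order $n^\kappa$ to a constant.

## 5 Related work

The closest work is Dan (2026), whose population lower bounds cover an Erdős–Rényi null and two explicit alternatives. For one graph, contiguity to Erdős–Rényi graphs is studied by Mossel et al. (2015), Banerjee (2018) and, for general sparse block models, Banks et al. (2016). These results concern the terms of excess zero. Rush et al. (2023) compare two planted models through low-degree polynomials of a single graph, whereas our bounds apply to all tests.

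Matching moments by quadrature is standard for mixture models (Wu and Yang, 2020), and coprime frequencies give hard instances of multi-reference alignment (Bandeira et al., 2020). Parts (ii) and (iii) of Proposition 1 borrow these devices. Degree bounds for invariants that separate point clouds and weighted graphs are studied by Hordan et al. (2026). We claim novelty for the sample sizes of our examples, and not for their algebra.

Grzesik et al. (2023) show that graphs with at most $4k^2-k$ vertices determine a $k$-block kernel, so $\kappa$ is at most polynomial in $k$. The vertex types in our proof come from the theory of fractional isomorphism (Grebík and Rocha, 2022).

## 6 Discussion and limitations

For weak signals, motifs form a hierarchy. Differences seen by trees or by motifs with one cycle need a bounded number of graphs, and each further cycle multiplies that number by $n$. A generative model that reproduces all densities of excess at most zero passes every test based on $o(n)$ graphs, in the sense that no test has asymptotic power above its level. Its community sizes may still be wrong.

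**Limitations.** We keep $p$, $A$ and $B$ fixed. The results describe the sample size for each pair, and they are not minimax rates over a class of pairs. Appendix A.5 lists the remaining gaps.

## A Proofs

**Conventions.** An edge set $S$ is identified with the graph on its endpoints. If $S$ has no leaf, each of its components has non-negative excess, and the components of excess zero are cycles. A connected subgraph of a connected graph has no larger excess. A function of two independent variables is *degenerate* if its conditional mean given either variable is zero.

### A.1 Preliminaries

The first lemma is proved by a Dobrushin-type induction. Jabin and Wang (2018) prove a related bound under a stronger smallness condition.

**Lemma A.1 (Exponential moment).** Let $y_1,\dots,y_n$ be independent, with arbitrary laws $\mu_i$. Let $K_{ij}(y_i,y_j)$ be degenerate with $|K_{ij}|\le\theta/n$, where $\theta<1$. Then
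$$\mathbb E\exp\sum_{i<j}K_{ij}\le\exp\frac{\theta}{(1-\theta)^2}.$$

*Proof.* For $V\subseteq[n]$ and functions $h=(h_i)$ with $|h_i|\le\rho$, put
$$Z_V(h)=\mathbb E\exp\Bigl(\sum_{\{i,j\}\subseteq V}K_{ij}+\sum_{i\in V}h_i(y_i)\Bigr),$$
and let $\nu_{V,h}$ be the corresponding tilted probability measure. We claim that its $i$-th marginal is within $L^1$ distance
$$\epsilon(\rho)=\frac{\rho}{1-\theta}+\frac{\theta}{(1-\theta)^2n}$$
of $\mu_i$. Note that $\rho+\theta\,\epsilon(\rho+1/n)=\epsilon(\rho)$.

We use induction on $|V|$, for all $\rho$ at once. Let $V'=V\setminus\{i\}$ and $k^y=(K_{ij}(y,\cdot))_{j\in V'}$. The marginal has $\mu_i$-density proportional to $\exp(h_i+\psi)$, where
$$\psi(y)=\log\frac{Z_{V'}(h+k^y)}{Z_{V'}(h)}=\int_0^1\sum_{j\in V'}\mathbb E_{\nu_{V',h+uk^y}}K_{ij}(y,y_j)\,du .$$
Degeneracy and the induction hypothesis give $|\psi|\le\theta\,\epsilon(\rho+1/n)$. For empty $V'$ this is trivial.

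Tilting a probability measure by $\exp\phi$ moves it by at most $\|\phi\|_\infty$ in $L^1$. Indeed, along the tilts $\exp(u\phi)$ the speed is $\mathbb E_u|\phi-\mathbb E_u\phi|\le\|\phi\|_\infty$. Taking $\phi=h_i+\psi$ proves the claim.

For $h=0$ we get $Z_V(0)/Z_{V'}(0)=\int\exp(\psi)\,d\mu_i\le\exp\epsilon(0)$. Multiplying $n$ such ratios proves the lemma. ∎

**A general model.** Fix $\lambda\in(0,1/2]$ and $t_0<\theta<1$. Let $\mathbb P_0$ have independent edges with probabilities $p_e\in[\lambda,1-\lambda]$, and put $\xi_e=(G_e-p_e)/\sqrt{p_e(1-p_e)}$. Norms $\|\cdot\|_r$ refer to $\mathbb P_0$.

A *planting* of strength $t\le t_0$ consists of independent variables $x_1,\dots,x_n$ and degenerate functions $a_{ij}(x_i,x_j)$ with $|a_{ij}|\le\sqrt{t/n}$. Given $x$, the edges are independent with means $p_e+a_e\sqrt{p_e(1-p_e)}$. The density of this model relative to $\mathbb P_0$ is
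$$L_a=\mathbb E_x\prod_e(1+a_e\xi_e)=\sum_S\hat a(S)\,\xi_S,\qquad \hat a(S)=\mathbb E\prod_{e\in S}a_e .$$
By degeneracy, $\hat a(S)=0$ if $S$ has a leaf.

We take $n$ large enough that $|a_e\xi_e|\le1/2$, and write $a'_e$ for $a_e$ evaluated at an independent copy $x'$. The products $a_ea'_e$ are degenerate in the variables $(x_i,x'_i)$. Constants in this subsection do not depend on $n$, $t$, the $p_e$ or the planting.

**Lemma A.2 (Each unit of excess gains $1/n$).** There is $r>2$ with the following property. Let $j\ge0$ and $d\ge1$, and let $\mathcal S$ be a family of edge sets, each with excess at least $j$ and at least $d$ edges. Then
$$\Bigl\|\sum_{S\in\mathcal S}\hat a(S)\xi_S\Bigr\|_r^2\le n^{-j}R_{j,d}(t),$$
where $R_{j,d}(t)\le C_{j,d}\,t^d$ and $R_{j,d}(t)\to0$ as $d\to\infty$.

*Proof.* Let $\Sigma_{v,\ell}$ be the sum of $\hat a(S)^2$ over all $S$ with $v$ vertices and $\ell\ge1$ edges. It vanishes unless $v\le\ell$. Choose $\theta_1\in(\theta,1)$ and an integer $M\ge2$ with $\theta_1(1-1/M)\ge\theta$.

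For non-empty $V\subseteq[n]$ put $w=\theta_1n/(t|V|)$, so that $|wa_ea'_e|\le\theta_1/|V|$. Lemma A.1, applied on $V$, gives
$$\sum_{S\subseteq\binom V2}w^{|S|}\hat a(S)^2=\mathbb E\prod_{e\in\binom V2}(1+wa_ea'_e)\le\mathbb E\exp\sum_{e\in\binom V2}wa_ea'_e\le C. \tag{1}$$

Taking $V=[n]$ gives $\Sigma_{v,\ell}\le C(t/\theta)^\ell$. If $Mv\le n$, average (1) over a uniform set $V$ of size $Mv$. This set contains $v$ given vertices with probability at least $((M-1)v/n)^v$, so
$$\Sigma_{v,\ell}\le C\Bigl(\frac{tMv}{\theta_1n}\Bigr)^{\ell}\Bigl(\frac{n}{(M-1)v}\Bigr)^{v}\le C\Bigl(\frac t\theta\Bigr)^{\ell}\Bigl(\frac{Mv}{n}\Bigr)^{\ell-v}.$$
Whether or not $Mv\le n$, it follows that $\Sigma_{v,\ell}\le C(t/\theta)^\ell(M\ell/n)^j$ whenever $\ell-v\ge j$.

The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) states that for $r>2$,
$$\Bigl\|\sum_Sc_S\xi_S\Bigr\|_r^2\le\sum_S\Gamma^{|S|}c_S^2,\qquad \Gamma=(r-1)\lambda^{2/r-1}. \tag{2}$$
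Choose $r$ so close to $2$ that $\Gamma t_0<\theta$. The lemma then holds with
$$R_{j,d}(t)=C\sum_{\ell\ge d}\ell\,(M\ell)^j(\Gamma t/\theta)^\ell. \qquad∎$$

The next proof follows Talagrand (2003), in the convex form used by Caravenna et al. (2017).

**Lemma A.3 (Negative moments).** For every $u>0$, $\mathbb E_0L_a^{-u}\le C_u$.

*Proof.* Write $L=L_a$, and let $\langle\cdot\rangle_G$ be the posterior mean over $x$ given $G$. Put $Y(G)=\sum_e\langle a_e\rangle_G^2$ and $X=\sum_ea_ea'_e$. Then
$$\mathbb E_0L^2\le\mathbb E\exp X,\qquad \mathbb E_0[L^2Y]=\mathbb E\Bigl[X\prod_e(1+a_ea'_e)\Bigr]\le\mathbb E[X_+\exp X]\le C\,\mathbb E\exp(\theta X/t_0).$$
By Lemma A.1, both quantities are at most a constant $C_0$. The Paley–Zygmund inequality gives $\mathbb P_0(L\ge1/2)\ge1/(4C_0)$. By Markov's inequality, the event $\mathcal G=\{L\ge1/2,\ Y\le32C_0^2\}$ therefore has probability at least $1/(8C_0)$.

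Let $J_e$ be the change in $\log(1+a_e\xi_e)$ when $G_e$ goes from $0$ to $1$. Then $J_e=a_e/\sqrt{p_e(1-p_e)}+O(1/n)$, so $\sum_e\langle J_e\rangle_G^2\le C_1^2$ on $\mathcal G$ for a constant $C_1$. By Jensen's inequality, for any two graphs $G$ and $G'$,
$$\frac{L(G')}{L(G)}=\Bigl\langle\exp\sum_eJ_e(G'_e-G_e)\Bigr\rangle_G\ge\exp\Bigl(-\sum_{e:\,G_e\ne G'_e}|\langle J_e\rangle_G|\Bigr). \tag{3}$$

For a non-empty event $\mathcal B$, the convex distance is
$$d_T(G,\mathcal B)=\sup_{w\ge0,\ \|w\|_2\le1}\ \min_{G'\in\mathcal B}\sum_{e:\,G_e\ne G'_e}w_e .$$
Talagrand's (1995) inequality states that $\mathbb P_0(\mathcal B)\,\mathbb P_0(d_T(\cdot,\mathcal B)\ge z)\le\exp(-z^2/4)$.

Take $\mathcal B=\{L\le\exp(-z)/2\}$. By (3), $d_T(G,\mathcal B)\ge z/C_1$ for all $G\in\mathcal G$. Hence $\mathbb P_0(\mathcal B)\le8C_0\exp(-z^2/(4C_1^2))$ for every $z>0$, which bounds all negative moments. ∎

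**Lemma A.4 (Two plantings).** Let $a$ and $b$ be plantings of strength $t$ over the same $\mathbb P_0$. Let $\mathcal D$ be a finite set of pairs $(j,d)$ with $j\ge0$ and $d\ge1$. Suppose that every $S$ with $\hat a(S)\ne\hat b(S)$ has $\operatorname{ex}(S)\ge j$ and $|S|\ge d$ for some $(j,d)\in\mathcal D$. Then both $\|L_a-L_b\|_r^2$ and $\mathbb E_0[(L_a-L_b)^2/L_b]$ are at most
$$C_{\mathcal D}\max_{(j,d)\in\mathcal D}n^{-j}t^d .$$

*Proof.* Partition these sets $S$ into $|\mathcal D|$ families, and apply Lemma A.2 to $a$ and to $b$ on each family. This bounds the first quantity. By Hölder's inequality the second is at most $\|L_a-L_b\|_r^2\,\|1/L_b\|_{r/(r-2)}$, and Lemma A.3 applies. ∎

### A.2 Theorem 1: sample complexity

**Upper bounds.** Let $F$ be a distinguishing motif and let $t\le1$. We first show that $\operatorname{Var}Z_F=O(1)$ under $P_A$ and under $P_B$.

If two copies $S,S'$ of $F$ are vertex-disjoint, then $\xi_S$ and $\xi_{S'}$ are independent. Otherwise $|\operatorname{Cov}(\xi_S,\xi_{S'})|\le C\eta^{|S'\setminus S|}$, because $\xi_e$ is bounded and $|\mathbb E[\xi_e\mid U]|\le\sqrt\eta$. If $S'$ has $w$ vertices outside $S$, its connectedness gives $|S'\setminus S|\ge w$. For each $S$ there are $O(n^w)$ such copies. Thus $\operatorname{Var}Z_F\le C\sum_{w<v(F)}(n\eta)^w=O(1)$.

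Put $D_\ell=Z_F(G_\ell)-Z_F(G'_\ell)$, and reject when
$$\Bigl(\sum_\ell D_\ell\Bigr)^2>\frac1\alpha\sum_\ell D_\ell^2 .$$
If $P=Q$, the $D_\ell$ are independent and symmetric. Markov's inequality, conditionally on their absolute values, shows that the level is at most $\alpha$.

Under $(P_A,P_B)$, the mean $\mu$ of $D_\ell$ satisfies
$$\mu^2=N_F\,\eta^{e(F)}\Delta_F^2\asymp n^{-\operatorname{ex}(F)}t^{e(F)},$$
and $V=\mathbb ED_\ell^2\le\mu^2+C$. With probability at least $1-\beta$, both $|\sum D_\ell|\ge m|\mu|-\sqrt{2mV/\beta}$ and $\sum D_\ell^2\le2mV/\beta$ hold. On this event the test rejects once $m>2V(1+\alpha^{-1/2})^2/(\beta\mu^2)$. Therefore
$$m^*\le C_F\bigl(1+n^{\operatorname{ex}(F)}t^{-e(F)}\bigr). \tag{4}$$

**Reduction of the lower bounds.** A test with errors $(\alpha,\beta)$ at $(P_B,P_B)$ and $(P_A,P_B)$ forces
$$1-\alpha-\beta\le d_{\rm TV}(P_A^{\otimes m},P_B^{\otimes m})\le\tfrac12\bigl((1+\chi^2(P_A\|P_B))^m-1\bigr)^{1/2}.$$
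Hence
$$m^*\ge\frac{\log(1+4(1-\alpha-\beta)^2)}{\chi^2(P_A\|P_B)}. \tag{5}$$

**Proof of (ii).** Take $\mathbb P_0=\mathbb G(n,p)$, $a_{ij}=\sqrt\eta\,A(U_i,U_j)$ and $b_{ij}=\sqrt\eta\,B(U_i,U_j)$. These are plantings of strength $t$, with $\hat a(S)=\eta^{|S|/2}t(S,A)$.

Distinguishing motifs have no leaf, so their pairs $(\operatorname{ex}(F),e(F))$ lie in $\mathbb N^2$. Let $\mathcal D$ be the set of coordinatewise minimal pairs. It is finite by Dickson's lemma, and the minimum in (ii) is always attained in $\mathcal D$. Thus (4) gives the upper bound.

If $\hat a(S)\ne\hat b(S)$, then $S$ has no leaf, and one of its components $F$ is distinguishing. The other components have non-negative excess, so $\operatorname{ex}(S)\ge\operatorname{ex}(F)$ and $|S|\ge e(F)$. Lemma A.4 and (5) give the lower bound. ∎

**Proof of (i).** By (4), only the lower bound for $\kappa\ge1$ remains.

*Types.* For a rooted tree $T$, let $t_x(T,A)$ be its density with the root placed at $x$. The *type* of $x$ is $c_A(x)=(t_x(T,A))_T$, a point of the compact space $[-1,1]^{\mathbb N}$. A monomial in these coordinates is again a rooted tree density, obtained by gluing trees at their roots. The moments of $c_A(U)$ are therefore tree densities. These agree for $A$ and $B$, so $c_A(U)$ and $c_B(U)$ have a common law $\nu$.

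*Conditional densities.* Let $t(F,A\mid c)$ be the conditional mean of $\prod_{ij\in E(F)}A(U_i,U_j)$ given the types $c=(c_i)$ of the vertices. Its integral against a monomial in $c$ is the density in $A$ of the graph $F$ with trees attached to its vertices. Attaching trees preserves the excess. Since polynomials are dense, for almost every $c$,
$$t(F,A\mid c)=t(F,B\mid c)\quad\text{for all motifs }F\text{ with }\operatorname{ex}(F)<\kappa. \tag{6}$$
In particular, the two kernels have the same conditional edge density, which we call $\bar A(c_1,c_2)$.

*Degeneracy.* For a monomial $h$, the function $\mathbb E[A(U_1,U_2)h(c_2)\mid U_1]$ is a rooted tree density at $U_1$, hence a function of $c_1$. It therefore equals its conditional mean given $c_1$, which is $\int\bar A(c_1,c_2)h(c_2)\,d\nu(c_2)$. As $h$ is arbitrary,
$$\mathbb E[A(U_1,U_2)\mid U_1,c_2]=\bar A(c_1,c_2). \tag{7}$$
The same holds for $B$.

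*Conclusion.* Condition on the types of all $n$ vertices. The positions remain independent. Put
$$p_{ij}=p+\delta\bar A(c_i,c_j),\qquad a_{ij}=\frac{\delta\,\bigl(A(U_i,U_j)-\bar A(c_i,c_j)\bigr)}{\sqrt{p_{ij}(1-p_{ij})}},$$
and define $b_{ij}$ from $B$ in the same way. Choose $t_0\in(4t,1)$. By (7), for large $n$ these are plantings of strength $t_0$ over a common $\mathbb P_0$, with $\lambda=\min\{p,1-p\}/2$.

Suppose that $S$ has no leaf and $\operatorname{ex}(S)<\kappa$. Then every connected subgraph of $S$ has excess below $\kappa$. Expanding the product in $\hat a(S)$ and applying (6) to the components of each subset of $S$ gives $\hat a(S)=\hat b(S)$.

By Lemma A.4, the conditional $\chi^2$ divergence is at most $Cn^{-\kappa}$ for almost every $c$. The types have the same law in both models, so this bound also holds for the joint laws of $(c,G)$. By data processing it holds for $\chi^2(P_A\|P_B)$. Now apply (5). ∎

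**Proof of Corollary 1.** The $4$-cycle is distinguishing, because $\operatorname{tr}A^4>0$. The triangle is the only leafless motif with fewer edges, so the rates follow from (ii).

Next, $1+\chi^2=\sum_FN_F\eta^{e(F)}t(F,A)^2$, where the sum is over leafless graphs. By Lemma A.2 the terms of positive excess sum to $O(1/n)$. The other terms are indexed by disjoint unions of cycles, and they increase to $t^{e(F)}t(F,A)^2/\operatorname{aut}(F)$. The exponential formula finishes the proof. ∎

### A.3 Theorem 2: the exact constant

Let $\mathbb P_0=\mathbb G(n,p)$, and let $L_A,L_B$ be the densities of $P_A,P_B$. We use Janson's limit theorem (Janson et al., 2000, Section 6.4). It states that under $\mathbb P_0$ the counts $Z_F$ converge jointly in law to orthonormal variables $g_F$. For motifs these are independent standard normals. For a disconnected graph, $g_F$ is the normalized Wick product of the variables of its components.

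**Limit of the densities.** We have
$$L_A=\sum_F(N_F\eta^{e(F)})^{1/2}\,t(F,A)\,Z_F,\qquad N_F\eta^{e(F)}\sim n^{-\operatorname{ex}(F)}\frac{t^{e(F)}}{\operatorname{aut}(F)} .$$
By Lemma A.2, the terms with at least $d$ edges can be dropped from $L_A$, $L_B$ and $n^{\kappa/2}(L_A-L_B)$. The resulting $L^2$ error tends to zero as $d\to\infty$, uniformly in $n$. We may thus pass to the limit term by term. The limiting coefficients are square-summable by Fatou's lemma, so $I=I(t)$ is finite.

In $L_A$ and $L_B$ only disjoint unions of cycles $C$ survive. Their densities agree, because $\kappa\ge1$. Both $L_A$ and $L_B$ therefore converge to
$$\Lambda=\sum_C\bigl(t^{e(C)}/\operatorname{aut}(C)\bigr)^{1/2}\,t(C,A)\,g_C ,$$
where the empty graph contributes $1$. We have $\mathbb E\Lambda=1$, and $\Lambda>0$ almost surely by Lemma A.3.

In $n^{\kappa/2}(L_A-L_B)$ the surviving graphs are $F\sqcup C$, where $F$ is a distinguishing motif of excess $\kappa$. Since $F$ is not a cycle,
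$$g_{F\sqcup C}=g_Fg_C,\qquad \operatorname{aut}(F\sqcup C)=\operatorname{aut}(F)\operatorname{aut}(C),\qquad \Delta_{F\sqcup C}=\Delta_F\,t(C,A).$$
Hence, with $g$ standard normal and independent of $\Lambda$,
$$\bigl(L_A,\ L_B,\ n^{\kappa/2}(L_A-L_B)\bigr)\Rightarrow\bigl(\Lambda,\ \Lambda,\ \Lambda\sqrt I\,g\bigr). \tag{8}$$
This holds jointly with any finite family of signed counts.

**Lower bound.** Let $\bar P=(P_A+P_B)/2$ and $\phi=(L_A-L_B)/(L_A+L_B)$. Then $P_A$ and $P_B$ have densities $1+\phi$ and $1-\phi$ relative to $\bar P$, and $\mathbb E_{\bar P}\phi=0$.

Fix $r'\in(2,r)$. By Lemmas A.3 and A.4 and Hölder's inequality, $|n^{\kappa/2}(L_A-L_B)|^{r'}L_B^{-u}$ has bounded $\mathbb P_0$-mean for each $u>0$. This gives $\mathbb E_{\bar P}|n^{\kappa/2}\phi|^{r'}=O(1)$. It also gives the uniform integrability needed to deduce from (8) that
$$n^\kappa\,\mathbb E_{\bar P}\phi^2=\mathbb E_0\frac{n^\kappa(L_A-L_B)^2}{2(L_A+L_B)}\to\frac I4 .$$

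Let $m\sim un^\kappa$ for a constant $u>0$. The log-likelihood ratio of $(P_A,P_B)$ against the null $(\bar P,\bar P)$ is
$$\sum_\ell\log(1+\phi(G_\ell))+\sum_\ell\log(1-\phi(G'_\ell)).$$
By Lyapunov's theorem and a second-order expansion, it converges under this null to $N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=uI/2$. The Neyman–Pearson lemma and Le Cam's third lemma then bound the power of any level-$\alpha$ test by $\Phi(\sigma-z_\alpha)+o(1)$. This is below $1-\beta$ if $u<2(z_\alpha+z_\beta)^2/I$.

**Upper bound.** Take a finite non-empty set of distinguishing motifs of excess $\kappa$. Over this set put
$$c_F=\bigl(t^{e(F)}/\operatorname{aut}(F)\bigr)^{1/2}\Delta_F,\qquad T=\sum_F c_FZ_F,\qquad I'=\sum_F c_F^2 .$$
The means of $T$ under $P_A$ and $P_B$ tend to zero, and their difference is $(1+o(1))n^{-\kappa/2}I'$. By (2), $\mathbb E_AT^4\le\|L_A\|_2\|T\|_8^4=O(1)$. The limit of $T$ is independent of $\Lambda$, so (8) and uniform integrability give $\mathbb E_AT^2=\mathbb E_0[L_AT^2]\to I'$. The same holds for $B$.

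Put $D_\ell=T(G_\ell)-T(G'_\ell)$. Compare $\sum D_\ell/(\sum D_\ell^2)^{1/2}$ with its upper $\alpha$-quantile under independent random sign changes of the $D_\ell$. This test has level $\alpha$ whenever $P=Q$.

Under the alternative, with $m\sim un^\kappa$, the statistic converges to $N(\sqrt{uI'/2},1)$. The fourth-moment bound gives $\max D_\ell^2/\sum D_\ell^2\to0$ in probability, so the critical value tends to $z_\alpha$. The limiting power exceeds $1-\beta$ if $u>2(z_\alpha+z_\beta)^2/I'$. Finally, let $I'$ increase to $I$. ∎

### A.4 Propositions 1 and 2

All kernels in Proposition 1 are degree-preserving, so Theorem 1(ii) applies and only leafless motifs matter. We use the identities
$$\operatorname{ex}(F)=\sum_v\Bigl(\frac{\deg v}2-1\Bigr),\qquad t(F,f\otimes f)=\prod_v\mathbb Ef^{\deg v}.$$

**Proof of Proposition 1(i).** Direct computation gives $\mathbb Ef^2=\omega$, $(\mathbb Ef^3)^2=\omega^3\gamma^2$ and $\mathbb Ef^4=\omega^2(1+\gamma^2)$. For $\sqrt\omega\,s$ the same formulas hold with $\gamma=0$. Hence all cycle densities agree.

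Apart from vertices of degree two, a leafless motif of excess one has either two vertices of degree three or one of degree four. In both cases $\Delta_F=\omega^{e(F)}\gamma^2$. The smallest such motif is $K_4$ minus an edge, which gives $n/t^5$.

By Wright (1977), these motifs satisfy
$$\sum_F\frac{z^{v(F)}}{\operatorname{aut}(F)}=\frac{z^4(6-z)}{24(1-z)^3}.$$
So $I(t)=\gamma^4\tau^5(6-\tau)/(24(1-\tau)^3)$, and Theorem 2 applies. ∎

**Proof of Proposition 1(ii).** The quadrature rule matches the moments of orders up to $2k-1$, but not the moment of order $2k$. A distinguishing motif thus has a vertex of degree at least $2k$, whose neighbours have degree at least two. Its excess is at least $k-1$, and it has at least $3k$ edges. The union of $k$ triangles sharing one vertex is distinguishing and attains both bounds. ∎

**Proof of Proposition 1(iii).** Let $\vartheta$ be the angle of a uniform position. For an integer $d$,
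$$\mathbb E\exp(\mathrm id\vartheta)=\frac{k_1}k\mathbf 1\{k_1\mid d\}+\frac{k_2}k\mathbf 1\{k_2\mid d\}\exp(\mathrm id\varphi).$$
Write each cosine as an average of two exponentials. Then $t(F,A_\varphi)$ becomes a sum over orientations of $F$ and partitions $V(F)=V_1\cup V_2$.

Let $d_v$ be the out-degree of $v$ minus its in-degree. A term is non-zero exactly when $k_j\mid d_v$ for all $v\in V_j$ and $j=1,2$. It is then a positive constant times $\exp(\mathrm i\varphi D)$, where
$$D=\sum_{v\in V_2}d_v=-\sum_{v\in V_1}d_v$$
is the net number of edges directed from $V_2$ to $V_1$. By coprimality, $k_1k_2$ divides $D$.

A distinguishing motif has a non-zero term with $D\ne0$, so $e(F)\ge k_1k_2$. For $v\in V_j$ we have $\deg v\ge\max\{2,|d_v|\}$, and $|d_v|$ is either zero or at least $k_j$. In both cases $\deg v/2-1\ge(1/2-1/k_j)|d_v|$. Summing over $v$ gives
$$\operatorname{ex}(F)\ge(1-1/k_1-1/k_2)\,|D|\ge k_1k_2-k .$$

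For $F=K_{k_1,k_2}$, a term with $D\ne0$ must have all edges crossing the partition in the same direction. Two such terms are non-zero, both with $V_j$ equal to the side whose vertices have degree $k_j$. So $t(F,A_\varphi)=c+c'\cos(k_1k_2\varphi)$ with $c'>0$. This motif is distinguishing and attains both bounds. For odd $k$, take $k_1=(k-1)/2$ and $k_2=(k+1)/2$. ∎

**Proof of Proposition 2.** Put $\epsilon=\delta_\square(A,B)/3$, which is positive by the counting lemma. Let $\hat G$ be the step function of the matrix $(G_{ij}-p)/\delta$, with zero diagonal.

Under $P_A$, apply Hoeffding's inequality and a union bound over pairs of vertex sets. They show that $\hat G$ is within $\epsilon$ of the matrix $(A(U_i,U_j))_{i\ne j}$ in cut norm, except with probability at most $2\cdot4^n\exp(-\epsilon^2qtn)=o(1)$. By the sampling lemma (Lovász, 2012, Chapter 10), this matrix converges in probability to $A$ in cut distance. The same holds for $B$.

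Assigning a graph to the nearer of $A$ and $B$ is therefore correct with probability $1-o(1)$. Reject if all graphs of the first group are assigned to $A$ and all graphs of the second group to $B$. When $P=Q$, this happens with probability at most $4^{-m}$. ∎

### A.5 What is not proved

- *Kernels that do not preserve degrees.* We determine the power of $n$, but neither the power of $t$ nor the constant. Revealing the types discards the cost of the attached trees.
- *The transition.* We do not locate the value of $t$ at which the sample size becomes bounded. It lies between the ranges of Theorem 1 and Proposition 2.
- *Sparse graphs.* Lemmas A.2 and A.3 need edge probabilities bounded away from $0$ and $1$.
- *The null in Theorem 2.* The constant refers to tests that are valid for all $P=Q$, including the mixture $\bar P$. A smaller null class that contains $P_B$ can change the constant, but not the order.
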